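# Distributed Optimization with a Common Finite-Bit Quantizer: Exactness with Two Bits and the Optimal Rate of Shifting and Zooming

Claude

*Autonomous unpublished manuscript*

**Abstract**—In networks with little bandwidth it is attractive to let all $n$ nodes share one $N$-bit quantizer, compute only the rounded average of their symbols, and gain precision by shifting and zooming the quantizer. We ask whether any such rule reaches the exact optimum when the local costs differ, and how fast. First, we show that the event-triggered rule of Rikos, Jiang, Charalambous and Johansson misses the optimum for almost all data. Second, we give a rule that is exact with two bits in a network of any size, for regular costs whose gradients at the optimum are distinct. It spends $C(n,N)$ averaging calls per bit of accuracy, where $C(n,N)$ is explicit and equals $n$ whenever $2^N\le n+1$. Third, we prove that this constant is optimal for every $n\ge2$ and $N\ge2$, even among randomized rules. If nodes may hold equal data, about $\log_2 n$ bits are necessary and sufficient for exactness. We apply the results to target localization.

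**Index Terms**—Distributed optimization, quantization, saturation, zooming, lower bounds, target localization.

## I. Introduction

**Motivation.** Rikos, Jiang, Charalambous and Johansson [1, Alg. 4], [2] proposed a simple method for minimizing $\sum_i f_i$ over a directed network with $N$-bit messages. Every node takes a local gradient step and passes the result through the same quantizer. A finite-time consensus protocol then returns the rounded average to all nodes. We refer to one such round as a *call*. When the estimate stops moving, the quantizer is recentered and its level is changed. Nodes need no identifiers, no local noise, and no encoder state of their own.

At the optimum, however, only the sum of the local gradients vanishes. The values being quantized stay apart while the range of the quantizer shrinks, so the quantizer saturates. Moreover, one node can move the average by at most $(2^N-1)/n$ levels, and rounding usually erases this change. This leads to our question:

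*Can any rule for shifting and zooming a common $N$-bit quantizer reach the exact optimum, and what is the best possible rate?*

**Main Contributions.** Write $K=2^N-1=qn+\nu$ with $0\le\nu<n$, and define

$$
C=C(n,N)=\begin{cases} n, & K\le n,\\[1mm] \dfrac{n-\nu}{\log_2(q+1)}+\dfrac{\nu}{\log_2(q+2)}, & K\ge n.\end{cases}\tag{1}
$$

For $N\ge2$, we show that the best convergence factor per call is exactly $2^{-1/C}$.

- The rule of [1] can converge to the optimum only if the optimum is rational or minimizes some local cost (Proposition 1).
- With any $N\ge2$, the nodes can locate any $n$ distinct values using $C$ calls per bit of accuracy (Algorithm 1, Theorem 1).
- Regular strongly convex problems are solved to accuracy $\varepsilon$ in $(1+o(1))\,C\log_2(1/\varepsilon)$ calls (Algorithm 2, Theorem 2).
- No rule has a smaller constant. The bound holds on almost every averaging instance, and not merely in the worst case (Theorem 3).
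- One bit never suffices. With ties in the data, the number of bits needed is $\lceil\log_2(n+1)\rceil$ or one less (Proposition 2).

**Paper Organization.** Section II reviews earlier work. Sections III and IV set up the model. Section V analyzes the rule of [1], Section VI presents our algorithms, and Section VII gives the matching limits. Section VIII treats target localization, and Section IX concludes.

## II. Related Works

Zooming quantizers were used for feedback stabilization by Brockett and Liberzon [4]. In [3] they are combined with finite-time quantized consensus. That work, like the later accelerated method [9], uses a quantizer of infinite range, so saturation does not arise. The finite-range method of [1], [2] is the closest to our work. Its analysis [1, Thm. 3] takes the quantization error to be of the order of the level, which fails under saturation.

Linear convergence with few bits is well understood when each node keeps an encoder state and transmits differences [5]–[7]. A common shifted quantizer appears in [8], where the node states evolve and contract to one value. These methods lie outside the class studied here and can be much faster. Our results quantify what is lost by doing without such states.

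For $N=1$ a call is a majority vote, as in [10]. Chen et al. [11] observed that voting computes a median rather than a mean. They and Jin et al. [12] reduce the bias with local noise and obtain sublinear rates. Sequential one-bit mean estimation [14] differs from our setting in that every answer comes from one fresh sample.

Counting transcripts to bound the communication in convex optimization goes back to Tsitsiklis and Luo [13]. We also use the observation, found in [7], that an accurate mean determines one input given the others. By themselves, these ideas do not make the number of calls per bit grow with $n$. To our knowledge, neither an exact rule nor the optimal rate was known for the scheme of [1].

**Table I.** Finite-bit methods on heterogeneous data.

| Method | Node-specific state or noise | Exact | Rate |
|---|---|---|---|
| [5]–[7] | state | yes | linear |
| [10] | none | no | – |
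| [11], [12] | noise | with growing noise | sublinear |
| [1, Alg. 4] | none | no (Proposition 1) | – |
| Algorithm 2 | none | yes, under Assumption 3 | $2^{-1/C}$ per call, optimal |

## III. Notation and Background

**Mathematical Notation.** Logarithms are to base 2, and $\log^+t=\max\{0,\log t\}$. The order statistics of $z_1,\dots,z_n$ are $z_{(1)}\le\dots\le z_{(n)}$. Their counting function is
$$H(t)=\#\{i:z_i<t\}.$$
A *bracket* for rank $r$ is an interval $[l_r,h_r]$ with $H(l_r)<r\le H(h_r)$. It contains $z_{(r)}$. As in [1, Alg. 4], the decision variable is scalar.

**Quantizers.** The $N$-bit mid-rise quantizer with basis $b$ and level $\Delta>0$ has the $K$ thresholds
$$t_j=b+(j-2^{N-1})\Delta,\qquad j=1,\dots,K.$$
It maps $z$ to $b+\Delta\sigma(z)$, where $\sigma(z)=\#\{j:t_j\le z\}-K/2$. For $N=3$ this is the quantizer of [1, Fig. 1]. A choice of $b$ and $\Delta$ is the same as a choice of $K$ equally spaced thresholds.

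**Quantized Averaging.** The protocol [1, Alg. 2] redistributes a conserved mass among the nodes. It stops when all local mass ratios lie between two consecutive integers, and it returns the floor of the smallest ratio. This is the floor of the average input. We apply it to the $N$-bit symbols $\sigma(z_i)$, so that a call returns
$$y=\Big\lfloor \frac1n\sum_{i=1}^n\sigma(z_i)\Big\rfloor .$$

Define the *load* of a call as $S=\sum_{j=1}^K H(t_j)$. Put $m=\lfloor n/2\rfloor+1$, and call the $K$ integers
$$m,\ m+n,\ \dots,\ m+(K-1)n$$
the *critical values*.

**Lemma 1.** *We have $y=2^{N-1}-1-\#\{\text{critical values that are at most }S\}$.*

*Proof.* The average symbol is $K/2-S/n$, so $y=2^{N-1}-1-\lceil S/n-\frac12\rceil$. For an integer $j\ge0$, the ceiling exceeds $j$ exactly when $S>jn+n/2$, that is, when $S\ge m+jn$. ∎

Let $e_r$ be the number of critical values in $(K(r-1),Kr]$, for $r=1,\dots,n$. Each $e_r$ is $q$ or $q+1$, and $\sum_re_r=K$. Hence (1) can be written as
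$$
C=\sum_{r=1}^n\frac1{\lambda_r},\qquad \lambda_r=\log\big(1+\max\{1,e_r\}\big)\ge1.\tag{2}
$$

## IV. Problem Formulation

### A. Optimization Problems

Node $i$ holds a cost $f_i:\mathbb R\to\mathbb R$, and $x^*$ minimizes $\sum_if_i$. Before each call, a *rule* chooses a point $x$, a step size $\alpha>0$, a basis $b$ and a level $\Delta$. The call is made on the values
$$z_i=x-\alpha f_i'(x).$$
After its last call the rule returns an estimate $\hat x$.

All these choices are measurable functions of the earlier outputs and of a common random seed. They may also depend on a prescribed accuracy or number of calls. Thus every node can run its own copy of the rule. The iteration of [1], started at a common point, is one such rule.

**Problem P1.** Decide for which $N$ some rule approximates $x^*$ arbitrarily well.

**Problem P2.** Find the least number of calls per bit of accuracy.

### B. Assumptions

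**Assumption 1.** The network is a strongly connected digraph with $n\ge2$ nodes. The nodes know $n$ and a bound on the diameter.

Connectivity and the diameter bound make calls available. Knowledge of $n$, which [1] does not need, lets a rule compute the critical values.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz derivative, and has its minimizer in $[0,1]$. The nodes know $L$.

Consequently $x^*\in[0,1]$, and $|f_i'|\le2L$ on $[-1,2]$.

**Assumption 3.** The set $E$ of points of $[-1,2]$ at which two local gradients coincide has measure zero, and $x^*\notin E$. Each $f_i$ has a Lipschitz second derivative near $x^*$.

For analytic costs, including quadratics, this only says that the gradients at $x^*$ are distinct. Proposition 2 shows that some condition against ties is needed.

## V. Event-Triggered Zooming under Saturation

The rule of [1] uses a fixed step size and sets $x^{[k+1]}=b_k+\Delta_ky_k$. If $x^{[k+1]}\ne x^{[k]}$, the quantizer is unchanged. Otherwise the basis becomes $x^{[k+1]}$, and the level is either multiplied by $c^{\rm out}$ or divided by $c^{\rm in}$. The choice depends only on $y_k$, and $y_k=0$ causes a zoom-in. The parameters $b_0$, $\Delta_0$ and $c^{\rm in},c^{\rm out}>1$ are rational.

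**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $f_i'(x^*)\ne0$ for all $i$. If this rule terminates at $x^*$ or converges to $x^*$, then $x^*$ is rational.*

*Proof.* All iterates with $k\ge1$ are rational. Suppose that they converge to an irrational $x^*$, so that they move infinitely often. A fixed quantizer has finitely many outputs. Hence there are infinitely many zooms, and $b_k\to x^*$.

For $k\ge1$, both $x^{[k]}$ and $x^{[k+1]}$ lie in $b_k+\Delta_k\mathbb Z$. Each move therefore has length at least $\Delta_k$, and so $\liminf_k\Delta_k=0$.

The differences $z_i-b_k$ tend to $-\alpha f_i'(x^*)\ne0$. Hence there are $k_0$ and $\eta>0$ such that every node saturates, on a fixed side, whenever $k\ge k_0$ and $\Delta_k\le\eta$. All such calls have the same output $\bar y$, and they trigger a zoom at least every second step.

If $\bar y$ causes a zoom-in, then from any such $k$ the iterates converge to $b_k+\bar y\Delta_k/(1-1/c^{\rm in})$. This number is rational, a contradiction.

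If $\bar y$ causes a zoom-out, then $\bar y\neq0$, and $\Delta_k\in(\eta/c^{\rm out},\eta]$ infinitely often. At these steps $|x^{[k+1]}-b_k|>\eta/c^{\rm out}$. This is impossible, since both sequences tend to $x^*$. ∎

For $f_i(x)=\frac12(x-a_i)^2$, the rule therefore misses the optimum for almost every $(a_1,\dots,a_n)$, whatever its parameters.

## VI. Exact Optimization with a Common Quantizer

### A. Location Algorithm

We first hold $x$ and $\alpha$ fixed and locate all the values $z_{(r)}$. For integers $p<c$, let $\mathrm{call}(p,c)$ be the call whose two highest thresholds are $p$ and $c$. Its thresholds below $c$ are $(j+1)p-jc$, for $0\le j\le K-2$. Given brackets for ranks $1,\dots,u$, define
$$
W(p,c)=\#\{(i,j):1\le i\le u,\ 0\le j\le K-2,\ h_i\le(j+1)p-jc\}.
$$
This known quantity is nondecreasing in $p$ and nonincreasing in $c$. It vanishes for very negative $p$. We call an integer $c$ *regular* if $W(p,c)-W(p-1,c)\le1$ for all integers $p$.

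---

**Algorithm 1.** Location of all values

**Input:** An accuracy $\delta$ and, for each $r$, an interval of length at most $R\ge\delta$ containing $z_{(r)}$.

**Initialization:** Put $G=4n^2K^4$ and measure lengths in units of $\delta/G$. Widen each interval, by at most four units, to a bracket with integer ends.

**Iteration for $K<n$:**

1. Bisect bracket $m$ at integers to length at most $G$. Use calls whose highest threshold is the test point and whose other thresholds are at most $l_1$.
2. Put $u=0$ and $v=m$. While $u+1<v$:
   - (a) Let $p^*$ be the largest integer $p<l_v$ with $W(p,l_v)\le m-v$. Decide whether $H(p^*)\ge u+1$ (Lemma 2).
   - (b) If so, replace $h_{u+1}$ by $\min\{h_{u+1},p^*\}$. Bisect this bracket at integers to length 1 (Lemma 2), and increase $u$ by one.
   - (c) If not, put $p^\circ=\max\{p^*,h_u\}$ and intersect bracket $v-1$ with $[p^\circ,l_v-2]$. While its length exceeds $G$, split it at a regular integer within $G/4$ of its midpoint (Lemma 3). Then decrease $v$ by one.
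3. Repeat Step 2 for the values $-z_i$, with $n-m+1$ in place of $m$.

**Iteration for $K\ge n$:**

4. Repeat until the brackets are pairwise disjoint or all have length at most $G$: shrink each bracket longer than $G$ by one call whose thresholds lie within $G/4$ of its midpoint.
5. While some bracket $r$ is longer than $G$, divide it into $e_r+1$ equal parts and select the correct part by one call.

**Output:** The $n$ brackets.

---

The idea for $K<n$ is that of a balance. A single node changes the output only when the remaining load is exactly one short of a critical value. We arrange this by using values that are already located as counterweights. The located ranks form two blocks, $1,\dots,u$ and $v,\dots,m$. The upper block is the counterweight for the next low rank, and the lower block is the counterweight for the next high rank. Equal spacing of the thresholds can obstruct either move, but we show that it never obstructs both.

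### B. Convergence of Algorithm 1

Let $K<n$, and let the values be more than $2G$ units apart. Step 2 maintains brackets with integer ends, of length 1 for ranks $1,\dots,u$ and of length at most $G$ for ranks $v,\dots,m$. By separation,
$$
H(h_i)=i\quad(i\le u),\qquad H(l_w)=H(l_w-2)=w-1\quad(v\le w\le m).\tag{3}
$$
For integer $t$ we also have $\min\{H(t),u\}=\#\{i\le u:h_i\le t\}$. Hence the load of $\mathrm{call}(p,c)$ satisfies
$$
\begin{aligned}
S&=H(c)+W(p,c)&&\text{if }H(p)\le u,\\
S&\ge H(c)+W(p,c)+1&&\text{if }H(p)\ge u+1.
\end{aligned}\tag{4}
$$
By Lemma 1, each call reveals whether $S\ge m$.

**Lemma 2.** *For every integer $p\le p^*$, one call decides whether $H(p)\ge u+1$.*

*Proof.* Put $\psi(w)=w+W(p,l_w)$ for $v\le w\le m$. Then $\psi(v)\le m$ because $p\le p^*$, and $\psi(m)\ge m$. Since $l_w$ increases with $w$, we have $\psi(w+1)\le\psi(w)+1$. So $\psi(w)=m$ for some $w$, which the rule can compute. By (3) and (4), the load of $\mathrm{call}(p,l_w)$ is $m-1$ if $H(p)\le u$, and at least $m$ otherwise. ∎

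**Lemma 3.** *Suppose that $u+1<v$ and $H(p^*)\le u$. Then $u\ge1$, and $[p^\circ,l_v-2]$ is a bracket for rank $v-1$. For each regular $c\in(p^\circ,l_v-2]$, one call decides whether $H(c)\ge v-1$. Fewer than $G/4$ integers are not regular.*

*Proof.* Since $H(p^*)<v-1=H(l_v-2)$, we have $p^*+1<l_v$. The maximality of $p^*$ gives
$$W(p^*+1,l_v)\ge m-v+1.$$
In particular $u\ge1$. Also $H(p^\circ)=u<v-1$, which proves the bracket claim.

Let $p^\circ<c\le l_v-2$. Every pair $(i,j)$ counted by $W(p^*+1,l_v)$ is counted by $W(p^\circ,c)$. For $j=0$ this holds because $h_i\le p^\circ$. For $j\ge1$ it holds because
$$(j+1)p^\circ-jc\ \ge\ (j+1)p^*-jl_v+2j\ \ge\ (j+1)(p^*+1)-jl_v .$$
Thus $W(p^\circ,c)\ge m-v+1$. If $c$ is regular, some integer $p\le p^\circ$ has $W(p,c)=m-v+1$. By (4), $\mathrm{call}(p,c)$ has load $H(c)+m-v+1$. This is at least $m$ exactly when $H(c)\ge v-1$.

Finally, $W(p,c)-W(p-1,c)$ counts the pairs $(i,j)$ for which
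$$(j+1)p-jc=h_i+d\quad\text{for some }d\in\{0,\dots,j\}.$$
Two such pairs cannot share the same $j$, since the $h_i$ are more than $K$ apart. Two pairs with $j\ne j'$ give a linear system in $(p,c)$ with determinant $j-j'\ne0$. An irregular $c$ is therefore determined by two triples $(i,j,d)$. There are fewer than $(nK^2)^2=G/4$ choices. ∎

**Theorem 1.** *Let $N\ge2$ and $\gamma=\min_{i\ne j}|z_i-z_j|>2\delta$. Under Assumption 1, Algorithm 1 returns brackets of length at most $\delta$ for all ranks after at most*
$$C\log(R/\delta)+n\log^+(R/\gamma)+O(n\log(nK))$$
*calls. The implied constant is absolute.*

*Proof.* The initial brackets have length at most $R'=GR/\delta+4$ units.

*Case $K<n$.* In Step 1 the load equals $H$ at the test point, so the bisection is correct. Step 2 is correct by Lemmas 2 and 3.

In Step 3, the counting function of the reflected values is $t\mapsto n-H(-t)$. It uses weak instead of strict inequality, which does not affect (3) or (4). The reflected load is $nK-S$. It is at least $n-m+1$ exactly when $S$ is below the largest critical value, so the required test is available. Rank $n-m+1$ of the reflected values is rank $m$ of the original ones, and its bracket is reused. Thus each rank is located once.

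An ordinary bisection takes at most $\lceil\log R'\rceil$ calls. So does Step 2(c), because each call at least halves the excess of the length over $G/2$. Step 2(a) adds at most one call per rank. The total is at most $n(\lceil\log R'\rceil+1)$, and here $C=n$.

*Case $K\ge n$.* Now $e_r\ge1$ for all $r$. Let $s$ be a critical value in $(K(r-1),Kr]$. If $S\ge s$, then $H(t_K)\ge r$. If $S<s$, then $H(t_1)<r$. So each call in Step 4 at least halves the excess of the bracket length over $G/2$. Brackets shorter than $\gamma/2$, in the original scale, are disjoint. Hence Step 4 takes at most $n\log^+(R/\gamma)+O(n)$ calls.

In Step 5, bracket $r$ contains no value other than $z_{(r)}$. Write its critical values as
$$K(r-1)+d_0+in,\qquad 0\le i<e_r,$$
where $1\le d_0\le n$ and $d_0+ne_r>K$. Put $\Delta=(h_r-l_r)/(n(e_r+1))$, and use the thresholds
$$h_r-(d+n-d_0)\Delta,\qquad d=1,\dots,K.$$
They lie inside the bracket, so $S=K(r-1)+\#\{j:t_j>z_{(r)}\}$. Therefore $S$ reaches the critical value with index $i$ exactly when $z_{(r)}<h_r-(i+1)n\Delta$. One call thus divides the length by $e_r+1=2^{\lambda_r}$. By (2), Step 5 takes at most $C\log(R/\delta)+O(n)$ calls. ∎

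**Remark 1** (Information used)**.** For $K<n$, Algorithm 1 only asks whether the output takes its largest or its smallest value. For $N=3$ these are precisely the two zoom-out conditions of [1].

### C. Optimization Algorithm

With $\alpha=1$, locating the values $x-f_i'(x)$ is the same as locating the sorted gradients at $x$. We write $\hat g_r$ for the resulting estimate of the $r$-th smallest gradient.

---

**Algorithm 2.** Optimization by shifting and zooming

**Input:** An accuracy $\varepsilon$ and a common offset $\theta\in(0,1)$.

**Initialization:** Put $B=\log(1/\varepsilon)$, $M=\lceil B^{1/3}\rceil$, $J=\lceil B/M\rceil$, $\rho=2^{-M}$ and $\delta_j=\rho^{j+3}$.

1. Bisect $[-\theta,2-\theta]$ a total of $2M+1$ times. At each midpoint, locate the gradients to accuracy $\rho^4$, starting from $[-2L,2L]$. Keep the left half if $\sum_r\hat g_r>0$, and the right half otherwise. Let $x_0$ be the midpoint of the last interval.
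2. In the same way, locate the gradients at $x_0$ and $x_0+\rho^2$. Let $s_r$ be the difference quotient of the two estimates of rank $r$.

**Iteration:** For $j=0,\dots,J-1$, with $\hat g_r$ the estimates at $x_j$:

3. Put $x_{j+1}=x_j-\sum_r\hat g_r/\sum_rs_r$.
4. Locate the gradients at $x_{j+1}$ to accuracy $\delta_{j+1}$. Start from the intervals of radius $2\delta_j$ around the predictions $\hat g_r+s_r(x_{j+1}-x_j)$.

**Output:** $x_J$.

---

The initialization finds a neighborhood of $x^*$ and the slope of each local gradient there. The iteration is Newton's method with these slopes frozen. Predicting each gradient separately ensures that digits already found are not paid for again when $x$ moves.

### D. Convergence of Algorithm 2

**Theorem 2.** *Let $N\ge2$, and let Assumptions 1–3 hold. For almost every $\theta$ and all sufficiently small $\varepsilon$, Algorithm 2 returns a point within $\varepsilon$ of $x^*$ after at most*
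$$C\log(1/\varepsilon)+O\big(\log^{2/3}(1/\varepsilon)\big)$$
*calls. The range of $\varepsilon$ and the implied constant may depend on $n$, $N$, the costs and $\theta$.*

*Proof.* For almost every $\theta$, no point of the form "dyadic rational minus $\theta$" lies in $E$. Fix such a $\theta$. Choose an open interval $\Omega\ni x^*$ on which the gradients are uniformly separated and have Lipschitz derivatives. On $\Omega$, write them in order as $g_1<\dots<g_n$.

*Initialization.* As long as the estimates are correct, strong convexity keeps $x^*$ within $\rho^4/\mu$ of the current interval. For small $\rho$, all midpoints after a fixed number of steps then lie in $\Omega$. The earlier midpoints belong to a fixed finite set disjoint from $E$. So the gradients at every midpoint are separated by a constant independent of $\varepsilon$. By induction, Theorem 1 applies at every step once $\varepsilon$ is small.

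It follows that $|x_0-x^*|\le\rho^2$. In Step 2, the measurement error and the finite-difference error are both $O(\rho^2)$. Hence $s_r=g_r'(x^*)+O(\rho^2)$, and in particular $s_r\ge\mu/2$.

*Iteration.* Put $A=\max\{1,2/\mu\}$. We show by induction that
$$|\hat g_r-g_r(x_j)|\le\delta_j,\qquad |x_j-x^*|\le A\delta_j/\rho.\tag{5}$$
This holds for $j=0$. The constants below do not depend on $j$ or $\varepsilon$.

By (5), we have $|\frac1n\sum_r\hat g_r|\le LA\delta_j/\rho+\delta_j$. Thus $|x_{j+1}-x_j|=O(\delta_j/\rho)=O(\rho^2)$, and $g_r'=s_r+O(\rho^2)$ between $x_j$ and $x_{j+1}$. Each prediction in Step 4 therefore has error at most
$$\delta_j+O(\rho\delta_j)\le2\delta_j.$$
So Theorem 1 applies and gives the first part of (5) for $j+1$. The predictions sum to zero by Step 3. Hence $|\frac1n\sum_rg_r(x_{j+1})|\le2\delta_j$, and
$$|x_{j+1}-x^*|\le2\delta_j/\mu\le A\delta_{j+1}/\rho.$$
This proves (5). Finally, $|x_J-x^*|\le A\rho^{J+2}\le\varepsilon$ for small $\varepsilon$.

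*Number of calls.* The initialization runs Algorithm 1 $O(M)$ times, with $O(M)$ calls each. In Step 4 we have $R/\delta=2^{M+2}$ and $R<\gamma$, so it takes at most $CM+O(1)$ calls. The total is $O(M^2)+J(CM+O(1))=CB+O(B^{2/3})$. ∎

## VII. Limits of Shifting and Zooming

### A. Optimality of the Rate

**Theorem 3.** *For each $T$, let a possibly randomized rule make $T$ calls and return $\hat x_T$. Let $f_i(x)=\varphi_i(x)-a_ix$, and assume one of the following.*

*(i) $\varphi_i(x)=x^2/2$ for all $i$, so that $x^*$ is the average of the $a_i$.*

*(ii) $2K\le n$, the $\varphi_i$ are any fixed strongly convex functions with $L$-Lipschitz derivatives, and the rules choose $x$ in a fixed compact interval.*

*Then for almost every $a\in\mathbb R^n$, with probability one,*
$$|\hat x_T-x^*|\ge T^{-6}\,2^{-T/C}\qquad\text{for all sufficiently large }T.$$

*Proof.* See the Appendix. ∎

Theorem 2 attains error $2^{-T/C+O(T^{2/3})}$ with $T$ calls, so the two results solve Problem P2. The reason for the factor $n$ is that a rule cannot learn the sum without placing thresholds next to every single summand.

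**Remark 2** (Other quantizers)**.** In case (i), let each node use its own $K$ thresholds, placed arbitrarily as functions of past outputs. Let the common output be any function of the symbols with at most $2^{\beta}$ values. There are then at most $2^{\beta T}$ transcripts. Steps 2 and 3 of the Appendix, with $U$ the set of all nodes, give the same bound with $n/\beta$ in place of $C$. Even the exact sum of the symbols therefore requires $n/\log(nK+1)$ calls per bit.

### B. One Bit and Equal Data

**Proposition 2.** *Let $f_i(x)=\frac12(x-a_i)^2$ with $a_i\in[0,1]$.*

*(a) If $N=1$, no rule is exact on all distinct data.*

*(b) If $2K\le n$, there are two data sets that no rule distinguishes and whose optima differ by at least $1/(4K)$.*

*(c) If $K\ge n$, a deterministic rule reaches accuracy $\varepsilon$ on all data in at most $n\log(1/\varepsilon)+O(n)$ calls.*

*Proof.* Here $z_i=(1-\alpha)x+\alpha a_i$, so every call is equivalent to a call on the $a_i$.

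(a) The only critical value is $m$, so all outputs depend on $a_{(m)}$ alone. This value does not determine the average.

(b) Let $d=\lfloor n/(2K)\rfloor\ge n/(4K)$. Compare the data consisting of $n$ ones with the data consisting of $d$ zeros and $n-d$ ones. In any call, the first load is a multiple of $n$. The second exceeds it by at most $dK\le m-1$. By Lemma 1 the outputs agree, while the optima differ by $d/n$.

(c) Run Step 4 of Algorithm 1 with $\delta=\varepsilon$ until all brackets have length at most $\delta$. The halving argument for that step did not use separation. ∎

Thus the least $N$ that permits exactness on all data is $\lceil\log(n+1)\rceil$ or one less. On distinct data it is two, for every $n$. This answers Problem P1, up to one bit when ties are allowed.

## VIII. Application: Distributed Sensor Fusion for Target Localization

The experiment in [1] has $n=20$ sensors, $N=3$ bits, and costs $\frac12\beta_i(x-a_i)^2$, where $a_i$ is the measurement of sensor $i$. Fix positive weights $\beta_i$ and scale the measurements to $[0,1]$. Assumption 3 holds for almost all measurements. Theorem 3(ii) applies as well, since $2K=14\le20$.

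For almost all measurements, the best factor per call with bounded evaluation points is therefore $2^{-1/20}\approx0.966$. Asymptotically, each decimal digit of the target position costs about 66 calls. Table II evaluates (1), which is the exact cost for equal weights.

**Table II.** Optimal cost of one bit of accuracy for $n=20$.

| $N$ | 2 | 3 | 4 | 5 | 6 | 8 | 16 |
|---|---|---|---|---|---|---|---|
| Calls, $C$ | 20 | 20 | 20 | 15.94 | 9.79 | 5.29 | 1.71 |
| Input bits per node, $NC$ | 40 | 60 | 80 | 79.7 | 58.8 | 42.3 | 27.4 |

Bits beyond the second do not improve the rate until $2^N>n+1$. Since $\lambda_r\le N$, we always have $NC\ge n$.

**Remark 3** (Keeping the remainder)**.** A little local state removes the factor $n$. When [1, Alg. 2] stops with output $y$, node $i$ still holds a mass $Y_i$ on $Z_i\ge1$ of the $2n$ tokens, with $0\le Y_i-yZ_i\le Z_i$. The scheme of [1] discards this remainder.

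To average numbers $a_i\in[0,1)$ with $N\ge2$, start from zero mass and begin each run with the mass $2^{N-1}(Y_i-yZ_i)+d_i$. Here $d_i$ is the next digit of $a_i$ in base $2^{N-1}$. All token values stay in $\{0,\dots,K\}$, and the network performs long division by $2n$. After $T$ completed runs, $2\sum_{t\le T}y_t2^{-(N-1)t}$ is within $3\cdot2^{-(N-1)T}$ of the average. As in [5]–[7], the gain comes from node-specific state.

## IX. Conclusions and Future Directions

Shifting and zooming a common quantizer can be exact with two bits, although the event-triggered rule of [1] is not. Its optimal cost is $C(n,N)$ calls per bit of accuracy, which for short messages is one call per node.

Several questions remain. Proposition 2 leaves one bit undecided for data with ties. Algorithm 2 does not certify that $\varepsilon$ is small enough for its guarantee to apply. We have also not treated vector variables whose coordinates must share one quantization level.

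## Appendix: Proof of Theorem 3

The value $z_r=x-\alpha\varphi_r'(x)+\alpha a_r$ is an increasing affine function of $a_r$. A call therefore compares $a_r$ with $K$ *cut points* of spacing $\Delta/\alpha$, which are determined by the seed and the earlier outputs. In case (i) they are the same for all nodes, and we put $L=1$. A *transcript* is the sequence of the $T$ outputs.

*Step 1: Small cubes.* We cover almost all of $\mathbb R^n$ by countably many cubes $I_1\times\dots\times I_n$, on each of which every call has one of the following types:

- *Type 0:* its output takes at most two values on the cube.
- *Type $r$, for $1\le r\le n$:* its output depends only on $a_r$ and takes at most $2^{\lambda_r}$ values.

Critical values are $n$ apart. So a call has type 0 whenever its load varies by at most $n$ on the cube. This holds in particular if each $I_r$ contains at most one cut point of node $r$.

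In case (i), take cubes with rational corners and side $w$ whose intervals are more than $Kw$ apart. They cover all distinct data. Number the intervals in increasing order. If $I_r$ contains two cut points, the spacing is at most $w$, and all cut points lie within $Kw$ of $I_r$. The load is then $K(r-1)$ plus the number of cut points above $a_r$. The call has at most $1+e_r$ outputs and is of type $r$. All other calls have type 0.

In case (ii), suppose that the gradients of three nodes $i,j,l$ agree at an admissible $x$. Then $(a_i-a_j,a_i-a_l)$ lies on the compact Lipschitz curve traced by $(\varphi_i'-\varphi_j',\varphi_i'-\varphi_l')$. Such $a$ form a closed null set. For any other $a$, compactness gives $\eta>0$ such that any three gradients span at least $\eta$ at every admissible $x$.

Take a cube centered at this $a$ with side $w<\eta/(K+1)$. If the spacing exceeds $w$, the call has type 0. Otherwise, the nodes with a cut point in their interval have gradients, at the center, spanning at most $(K+1)w<\eta$. There are at most two such nodes, so the load varies by at most $2K\le n$. The call again has type 0. Countably many of these cubes suffice.

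Now fix one cube and let $a$ be uniform on it. Fix $T$ and the seed, and put
$$\varepsilon=\frac{w\,2^{-T/C}}{T^4(KT+1)}.$$

*Step 2: An accurate answer requires every node to be located.* The cut points used in a run divide $I_r$ into at most $KT+1$ cells. Let $J_r$ be the cell containing $a_r$. Call a cell *short* if its length is at most $T^2\varepsilon$.

Fix all coordinates except $a_r$. Moving $a_r$ inside $J_r$ changes no symbol, by induction over the calls. It therefore changes neither the transcript, nor $J_r$, nor $\hat x_T$. Hence the possible cells $J_r$ partition $I_r$.

Changing $a_r$ by $d$ moves $x^*$ by at least $|d|/(nL)$. Within each cell, the event $|\hat x_T-x^*|\le\varepsilon$ thus occupies length at most $2nL\varepsilon$. Summing over the cells that are not short, and then over $r$, gives
$$
\Pr\big(|\hat x_T-x^*|\le\varepsilon\text{ and some }J_r\text{ is not short}\big)\le\frac{2n^2L}{T^2}.\tag{6}
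$$

*Step 3: Locating a set of nodes requires many calls.* Let $T_r$ be the number of calls of type $r$ in the run. For $U\subseteq\{1,\dots,n\}$, put
$$V_U=T_0+\sum_{r\in U}\lambda_rT_r .$$
Let $U$ be nonempty, and fix the coordinates outside $U$. In the tree of possible transcripts, a call of type 0 has at most two children. A call of type $r$ has at most $2^{\lambda_r}$ children if $r\in U$, and one child otherwise.

Induction on this tree gives Kraft's inequality $\sum2^{-V_U}\le1$, where the sum is over transcripts. So at most $2^{|U|T/C}$ transcripts satisfy $V_U\le|U|T/C$.

For a given transcript, the short cells cover a fraction of $I_r$ that is at most
$$(KT+1)T^2\varepsilon/w=T^{-2}2^{-T/C}.$$
The coordinates are independent. A union bound over the transcripts just counted therefore gives
$$
\Pr\big(V_U\le|U|T/C\text{ and all }J_r\text{ are short}\big)\le T^{-2|U|}\le T^{-2}.\tag{7}
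$$

*Step 4: Some set receives too few calls.* For $0<\tau<1$, let $U_\tau=\{r:\tau<1/\lambda_r\}$. Since $\lambda_r\ge1$, equation (2) gives
$$\int_0^1|U_\tau|\,d\tau=C,\qquad\int_0^1V_{U_\tau}\,d\tau=T_0+\sum_{r=1}^nT_r=T.$$
As $V_\emptyset\ge0$, every run has a nonempty $U$ with $V_U\le|U|T/C$. Combining (6) with (7) for all $U$ yields
$$\Pr\big(|\hat x_T-x^*|\le\varepsilon\big)\le\frac{2n^2L+2^n}{T^2}.$$

This bound holds for every seed, and it is summable in $T$. Also $\varepsilon\ge T^{-6}2^{-T/C}$ for large $T$. The Borel–Cantelli lemma and Fubini's theorem prove the claim for almost every point of the cube. The countable cover of Step 1 completes the proof. ∎

## References

[1] A. I. Rikos, W. Jiang, T. Charalambous, and K. H. Johansson, "Distributed optimization with efficient communication, event-triggered solution enhancement, and operation stopping," arXiv:2504.16477, 2025.

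[2] A. I. Rikos, W. Jiang, T. Charalambous, and K. H. Johansson, "Distributed optimization with finite bit adaptive quantization for efficient communication and precision enhancement," *IEEE Conf. Decision and Control*, 2024.

[3] A. I. Rikos, W. Jiang, T. Charalambous, and K. H. Johansson, "Distributed optimization via gradient descent with event-triggered zooming over quantized communication," *IEEE Conf. Decision and Control*, 2023.

[4] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automatic Control*, vol. 45, 2000.

[5] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[6] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," *IEEE Trans. Information Theory*, vol. 68, 2022.

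[7] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[8] "Average consensus with dynamic quantization framing and finite-time termination over limited-bandwidth directed networks," arXiv:2512.24700.

[9] R. Wu, X. Du, M. Doostmohammadian, K. H. Johansson, and A. I. Rikos, "Distributed optimization with Nesterov momentum and finite-time quantized averaging over directed networks: Extended version," arXiv:2604.16906, 2026.

[10] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," *Int. Conf. Machine Learning*, 2018.

[11] X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong, "Distributed training with heterogeneous data: Bridging median- and mean-based algorithms," *Advances in Neural Information Processing Systems*, 2020.

[12] R. Jin, Y. Huang, X. He, H. Dai, and T. Wu, "Stochastic-sign SGD for federated learning with theoretical guarantees," arXiv:2002.10940.

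[13] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[14] I. Lau and J. Scarlett, "Order-optimal sequential 1-bit mean estimation in general tail regimes," arXiv:2604.07796, 2026.
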